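# When Does Expectation Propagation Have a Fixed Point?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the exponential families in which Expectation Propagation (EP) is guaranteed a fixed point at the minimum of its energy. Minka (2001a) asserted this for every family when the terms are bounded. Among regular families, it holds exactly when the sufficient statistics have all exponential moments and give no hyperplane positive probability. In those families, boundedness can be weakened to $t_i\in L^{r_i}$ with $r_i>1$ and $\sum_i 1/r_i\le 1$, and the constant 1 is best possible. For the Gaussian, gamma, beta, Dirichlet and Wishart families, two bounded terms can leave EP with no fixed point at all. A corrected existence theorem covers these families too. It extends to networks with discrete and continuous nodes, where integrability is checked one node at a time.

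## 1 INTRODUCTION

Expectation Propagation approximates a posterior by solving a system of moment-matching equations. Any statement about its accuracy or convergence presupposes that the system has a solution. The standard reference is Minka (2001a, section 3.3), who identifies fixed points with stationary points of an energy and bounds the energy below when the terms are bounded. He concludes that a fixed point exists and can be obtained by minimization. Later work quotes this as a known fact (Dehaene & Barthelmé, 2015).

The argument has two gaps. A function that is bounded below need not attain its infimum. Also, the energy is itself a maximum over the parameters of the tilted distributions, and that maximum can lie on the edge of their domain, where the moments need not match. We show that the first gap can be closed in great generality and that the second cannot.

Earlier existence results concern particular families. For discrete networks with positive potentials, minima of the Bethe free energy are fixed points of belief propagation (Yedidia et al., 2005). For Gaussian EP with a large amount of data, there are fixed points near sharp modes of the posterior (Dehaene & Barthelmé, 2018). Double-loop algorithms decrease the energy (Heskes & Zoeter, 2002; Opper & Winther, 2005; Seeger & Nickisch, 2011), sometimes under added constraints (Hernández-Lobato & Hernández-Lobato, 2011). Descent alone, however, does not force the moments to match. On the negative side, the Bethe free energy of a Gaussian network can be unbounded below (Cseke & Heskes, 2011). The failures found here are of another kind, since the energy has a finite minimum.

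Section 2 sets up the problem and gives a small counterexample. Section 3 states the classification of families and proves its positive half. Section 4 proves the converse, and section 5 treats hybrid networks.

## 2 THE EP ENERGY

This section reviews the fixed-point equations and two forms of the energy. Let $p$ be the prior and let $t_1,\dots,t_n\ge0$ be $p$-integrable terms, with $n\ge2$ and $p(D)=\int\prod_i t_i\,dp>0$. Given statistics $f(x)\in\mathbb R^J$, define

$$A(\nu)=\log\int e^{\nu\cdot f}dp,\qquad A_i(\lambda)=\log\int t_i\,e^{\lambda\cdot f}dp .$$

Let $\Theta$ and $\Theta_i$ be the sets where these are finite. The approximating family is $q_\nu=g_\nu p$, where $g_\nu=e^{\nu\cdot f-A(\nu)}$. We always take it to be *regular*: $\Theta$ is open, and $f$ is not almost surely confined to a hyperplane. "The support" means the support of the law of $f$ under $p$. Its closed convex hull is $C$, and the interior of $C$ is $M$.

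A *fixed point* consists of $\nu\in\Theta$ and $\lambda_i\in\Theta_i$ such that the tilted distributions $\hat p_i\propto t_i e^{\lambda_i\cdot f}p$ satisfy

$$\sum_i\lambda_i=(n-1)\nu,\qquad E_{\hat p_i}[f]=E_{q_\nu}[f]\quad\text{for all } i. \tag{1}$$

The common expectation $\mu$ is the *mean* of the fixed point. We do not require the leave-one-out approximations $e^{\lambda_i\cdot f}p$ to be normalizable. This makes the negative results stronger, and when $\Theta=\mathbb R^J$ it makes no difference. Minka's energy is

$$\mathcal E(\nu)=(n-1)A(\nu)-\inf\Big\{\sum_iA_i(\lambda_i):\ \sum_i\lambda_i=(n-1)\nu\Big\},\qquad \nu\in\Theta .$$

We use the following standard facts (Barndorff-Nielsen, 1978, chapters 7–9; Rockafellar, 1970, Theorem 26.3). Let $\Lambda$ be the log-Laplace transform of a finite measure on $\mathbb R^J$ that is not confined to a hyperplane. Let $C'$ be the closed convex hull of its support, and let $\Lambda^*(\mu)=\sup_\lambda\{\lambda\cdot\mu-\Lambda(\lambda)\}$.

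- $\Lambda$ is lower semicontinuous, and strictly convex where finite. In the interior of its domain, $\nabla\Lambda$ is the mean of the tilted measure.
- $\Lambda^*$ is infinite outside $C'$. It is finite and differentiable in the interior of $C'$, where its gradient is the maximizing $\lambda$.
- If the domain of $\Lambda$ is open, $\nabla\Lambda$ maps it homeomorphically onto the interior of $C'$.
- If the measure tilted by $\lambda$ has mean $\mu$, then $\lambda$ attains the supremum defining $\Lambda^*(\mu)$, by Jensen's inequality. Thus $\lambda$ is a subgradient of $\Lambda^*$ at $\mu$.

In particular, $A^*(\nabla A(\nu))=E_{q_\nu}[\log g_\nu]\ge0$. Write $G_i=A_i^*$ and

$$F(\mu)=\sum_iG_i(\mu)-(n-1)A^*(\mu),\qquad\mu\in M .$$

This is the Bethe form of the energy (Minka, 2001b; Heskes & Zoeter, 2002). We need the following precise version of its duality with $\mathcal E$.

**Lemma 1.** *At a fixed point, $\mathcal E(\nu)=F(\mu)$. If the domains of the $G_i$ share an interior point, then $\inf_\Theta\mathcal E=\inf_M F$.*

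*Proof.* At a fixed point, $\mu$ is a subgradient of every $A_i$ at $\lambda_i$, so the $\lambda_i$ attain the inner infimum. Substituting $A_i(\lambda_i)=\lambda_i\cdot\mu-G_i(\mu)$ and $A(\nu)=\nu\cdot\mu-A^*(\mu)$ gives the first claim.

When the domains share an interior point, the conjugate of $\sum_iG_i$ is the infimal convolution of the $A_i$ (Rockafellar, 1970, Theorem 16.4). Hence

$$\mathcal E(\nu)=\inf_\mu\Big\{\sum_iG_i(\mu)+(n-1)\big(A(\nu)-\nu\cdot\mu\big)\Big\}.$$

By convexity, $\mu$ may be restricted to the interior of the common domain, which lies in $M$. Now exchange the infima over $\nu$ and $\mu$. ∎

### 2.1 AN EXAMPLE WITHOUT A FIXED POINT

Take $p=\mathcal N(0,1)$, the Gaussian family $f=(x,x^2)$, and

$$t_1(x)=e^{-|x|},\qquad t_2(x)=1[\,|x|\ge2\,].$$

Suppose (1) holds with $q_\nu=\mathcal N(m,v)$. Write $\hat p_1\propto e^{-|x|+hx-\tau x^2/2}$. Integrability forces $\tau\ge0$. The function $e^{-|x|}$ is a scale mixture of centered Gaussians, so $\hat p_1$ is a mixture of $\mathcal N(hs,s)$ over a nondegenerate distribution of $s>0$. Therefore

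$$m=hE[s],\qquad v=E[s]+h^2\,\mathrm{Var}(s).$$

If $h>0$, then $0<m/v<h$. The coefficient of $x$ in $\lambda_2=\nu-\lambda_1$ is $m/v-h<0$. Since $t_2$ is even, $\hat p_2$ then has a negative mean, which contradicts $m>0$. The case $h<0$ is symmetric. If $h=0$, then $E_{\hat p_1}[x^2]\le2$, the value at $\tau=0$, whereas $E_{\hat p_2}[x^2]\ge4$. So there is no fixed point.

## 3 EXISTENCE OF FIXED POINTS

This section states the main result and proves its positive half. Three definitions are needed.

- The family is *diffuse* if $p(f\in P)=0$ for every affine hyperplane $P$.
- The family is *entire* if $\Theta=\mathbb R^J$.
- A point of $C$ is *rayless* if no half-line starting there is contained in the boundary of $C$. Interior points are rayless, and so are all points of a strictly convex $C$.

The integrability condition on the terms is

$$t_i\in L^{r_i}(p),\qquad 1<r_i\le\infty,\qquad\sum_i 1/r_i\le1. \tag{2}$$

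Under this condition Hölder's inequality makes $p(D)$ finite. Bounded terms are the case $r_i=\infty$.

**Theorem 1.** *For a regular exponential family, the following are equivalent.*

*(a) For every finite collection of bounded terms with $p(D)>0$, some fixed point minimizes $\mathcal E$.*

*(b) For every finite collection of terms satisfying (2) with $p(D)>0$, some fixed point minimizes $\mathcal E$.*

*(c) The family is diffuse and entire.*

*If $J\le2$, or if the support contains a rayless point, these are also equivalent to:*

*(d) For every finite collection of bounded terms with $p(D)>0$, there is a fixed point.*

The implications (b)⇒(a)⇒(d) are immediate. Section 3.1 proves (c)⇒(b), and section 4 proves the rest.

### 3.1 THE MINIMUM IS ATTAINED

We prove a statement that applies to every diffuse family, entire or not.

**Theorem 2.** *Suppose the family is diffuse, (2) holds, and $p(D)>0$. Then $F$ attains its minimum on $M$. At any minimizer $\mu$, the parameters $\nu=\nabla A^*(\mu)$ and $\lambda_i=\nabla G_i(\mu)$ exist and satisfy $\sum_i\lambda_i=(n-1)\nu$. Each $\hat p_i$ has a finite mean, and*

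$$(\lambda-\lambda_i)\cdot\big(E_{\hat p_i}[f]-\mu\big)\ge0\qquad\text{for all }\lambda\in\Theta_i. \tag{3}$$

*If every $\Theta_i$ is open, these parameters form a fixed point that minimizes $\mathcal E$.*

Put $\alpha_i=1-1/r_i>0$. Hölder's inequality gives

$$A_i(\lambda)\le\log\|t_i\|_{r_i}+\alpha_iA(\lambda/\alpha_i),$$

so $\Theta_i\supseteq\alpha_i\Theta$. In an entire family every $\Theta_i$ is therefore $\mathbb R^J$, and Theorem 2 yields (c)⇒(b).

The proof rests on the fact that $q_\nu$ becomes singular with respect to the prior as $\nu$ degenerates.

**Lemma 2.** *In a diffuse family, any sequence in $\Theta$ with no limit point in $\Theta$ has a subsequence along which $g_\nu\to0$ almost surely and $A^*(\nabla A(\nu))\to\infty$.*

*Proof.* If a subsequence converges to a boundary point of $\Theta$, then $A(\nu)\to\infty$ by lower semicontinuity, and so $g_\nu\to0$.

Otherwise, take a subsequence with $|\nu|\to\infty$ and $\nu/|\nu|\to e$. By diffuseness, almost every $x$ has $e\cdot f(x)<\operatorname{ess\,sup}e\cdot f$. For such an $x$, there are $\delta>0$ and a set $U$ of positive probability on which $f$ is bounded and $e\cdot f\ge e\cdot f(x)+2\delta$. Eventually $\nu\cdot f\ge\nu\cdot f(x)+\delta|\nu|$ on $U$. Hence $g_\nu(x)\le e^{-\delta|\nu|}/p(U)\to0$.

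For $0<\alpha<1$, the functions $g_\nu^\alpha$ are bounded in $L^{1/\alpha}(p)$, hence uniformly integrable. Thus

$$\int g_\nu^\alpha\,dp\to0. \tag{4}$$

Jensen's inequality gives $\int g_\nu^{1/2}dp=E_{q_\nu}[g_\nu^{-1/2}]\ge\exp(-A^*(\nabla A(\nu))/2)$, which proves the last claim. ∎

*Proof of Theorem 2.* Let $C_i\subseteq C$ be the closed convex support of $f$ under $t_ip$. If $\mu$ is not interior to $C_i$, there is an $e\ne0$ with $e\cdot(f-\mu)\le0$ almost everywhere under $t_ip$. By diffuseness the inequality is strict almost everywhere. Then $s\,e\cdot\mu-A_i(se)\to\infty$ as $s\to\infty$. So the domain of $G_i$ is exactly the interior of $C_i$.

These interiors meet. Indeed, each $C_i$ contains the support of $f$ under the posterior, and that support lies in no hyperplane. Thus $F$ is finite somewhere and Lemma 1 applies.

For $\mu=\nabla A(\nu)$, take $\lambda=\alpha_i\nu$ in the supremum defining $G_i(\mu)$. (Minka's lower bound uses the same device with the factor $(n-1)/n$.) The result is

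$$G_i(\mu)\ge\alpha_iA^*(\mu)-\log b_i(\nu),\qquad b_i(\nu)=\int t_i\,g_\nu^{\alpha_i}dp\le\|t_i\|_{r_i}.$$

Summing over $i$,

$$F(\mu)\ge\Big(1-\sum_i\frac1{r_i}\Big)A^*(\mu)-\sum_i\log b_i(\nu). \tag{5}$$

Consider a sequence of means with no limit point in $M$, and pass to the subsequence given by Lemma 2. If $\sum_i1/r_i<1$, the first term of (5) tends to infinity. Otherwise some $r_i$ is finite, and for every $T>0$,

$$b_i(\nu)\le T\int g_\nu^{\alpha_i}dp+\|(t_i-T)_+\|_{r_i}.$$

Using (4) and then letting $T\to\infty$ shows that $b_i(\nu)\to0$. In both cases $F\to\infty$. Since $F$ is lower semicontinuous on $M$, it attains its minimum.

A minimizer $\mu$ is interior to every $C_i$, so $F$ is differentiable there. The equation $\nabla F(\mu)=0$ reads $\sum_i\lambda_i=(n-1)\nu$.

Now let $\lambda\in\Theta_i$ and $d=\lambda-\lambda_i$. Because $\lambda_i$ attains the supremum defining $G_i(\mu)$, for $0<s\le1$ we have

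$$d\cdot\mu\le\frac1s\log E_{\hat p_i}[e^{s\,d\cdot f}]\le E_{\hat p_i}\Big[\frac{e^{s\,d\cdot f}-1}{s}\Big].$$

The last integrand is integrable at $s=1$ and decreases to $d\cdot f$ as $s\downarrow0$. Hence $d\cdot f$ is integrable, with expectation at least $d\cdot\mu$. The vectors $d$ span $\mathbb R^J$, since $\Theta_i\supseteq\alpha_i\Theta$. So $\hat p_i$ has a finite mean and (3) holds.

If $\Theta_i$ is open, (3) forces $E_{\hat p_i}[f]=\mu$. Lemma 1 then shows that the resulting fixed point minimizes $\mathcal E$. ∎

### 3.2 CONSEQUENCES AND SHARPNESS

Condition (c) holds for Gaussians with fixed covariance, for the von Mises–Fisher family, and for polynomial statistics under a density on a bounded region. Theorem 2 also covers useful cases in diffuse families that are not entire.

- If a term is bounded above and away from zero, then $\Theta_i=\Theta$. This applies to Minka's clutter problem, which therefore has an energy-minimizing fixed point with normalizable leave-one-out approximations.
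- If $f$ is bounded on the set where $t_i>0$, then $\Theta_i=\mathbb R^J$.

When $\Theta_i$ is not open, (3) says that any mismatch of moments is normal to the boundary of $\Theta_i$. This loss of a moment constraint is familiar from generalized information projections (Csiszár, 1984). Section 4 shows that in every diffuse family that is not entire, it can be forced to occur at the minimum of the energy.

The constant 1 in (2) cannot be raised in any diffuse family. Suppose $\sigma=\sum_i1/r_i>1$. By Lemma 2, choose $\nu_k$ whose means satisfy $A^*(\mu_k)\ge k^2$, and set

$$t_i=\sum_{k\ge1}2^{-k}g_{\nu_k}^{1/r_i}.$$

These terms are positive and have $\|t_i\|_{r_i}\le1$. Keeping only the $k$th summand and applying Jensen's inequality under $q_{\nu_k}$ gives $G_i(\mu_k)\le\alpha_iA^*(\mu_k)+k\log2$. Therefore

$$F(\mu_k)\le(1-\sigma)k^2+nk\log2\to-\infty .$$

By Lemma 1 the energy is unbounded below, so no fixed point minimizes it.

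## 4 FAILURE OF EXISTENCE

This section shows that both parts of condition (c) are necessary. Every counterexample uses two terms. Any larger $n$ is obtained by adding constant terms, for which (1) forces $\lambda_i=\nu$.

Diffuseness is the easy part. Suppose $\ell$ is a nonconstant affine function with $p(\ell(f)=0)>0$. Take $t_1=1[\ell(f)\ge0]$ and $t_2=1[\ell(f)\le0]$, so that $p(D)>0$. Moment matching would make the expectation of $\ell(f)$ zero under both tilted distributions. Then $\ell(f)=0$ almost surely under $p$, contrary to regularity. So (d) fails, and with it (a).

For the rest of the section, the family is diffuse but not entire.

### 4.1 TWO CONFLICTING TERMS

The first term will tolerate a tilt of at most $K$ in a certain direction. The second will supply a tilt of nearly $K+1$ in that direction.

Since the family is not entire, $\int e^{a|f|}dp=\infty$ for some $a>0$. Put $K=a+1$ and partition $\mathbb R^J$ into unit cubes centered at the integer points. Infinitely many cubes $Q$, with centers $z$, satisfy $p(f\in Q)\ge e^{-K|z|}$, since otherwise that integral would converge.

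Choose distinct such cubes $Q_k$, with centers $z_k$, so that $R_k=|z_k|\ge k^2$ and $z_k/R_k$ converges to a unit vector $u$. Each cube meets the closed convex set $C$, so $u$ is a recession direction of $C$. In particular, $M+su\subseteq M$ for $s\ge0$. Define

$$d_k=1+\sup_{z\in Q_k}|z-R_ku|,\qquad w_k=\sqrt{d_kR_k}.$$

Then $d_k=o(w_k)$, $w_k=o(R_k)$, and $w_k\ge\sqrt{R_k}\ge k$. Let

$$\tau_m=\sum_{k\ge m}e^{-KR_k-w_k}\,\frac{1[f\in Q_k]}{p(f\in Q_k)}\ \le1,\qquad H=\{\lambda:\lambda\cdot u\le K\}.$$

The $k$th summand contributes $\exp\{(\lambda\cdot u-K)R_k-w_k+\epsilon_k\}$ to $\int\tau_me^{\lambda\cdot f}dp$, where $|\epsilon_k|\le|\lambda|d_k$. So the integral is finite exactly when $\lambda\in H$. On a bounded subset of $H$, the contribution is at most $e^{-w_k/2}$ for large $k$, while $|f|\le2w_k^2$ on $Q_k$. Consequently, as $m\to\infty$,

$$\int(1+|f|)\,\tau_m\,e^{\lambda\cdot f}dp\to0\quad\text{uniformly on bounded subsets of }H. \tag{6}$$

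Let $B$ be a closed ball centered at a point of the support. Take $L$ large enough that $B\subseteq\{|z|\le L\}$, and put $\theta=(K+1)u$. The two terms are

$$t_1=1[f\in B]+\tau_m,\qquad t_2=e^{\theta\cdot f}\,1[\,|f|\le L\,]. \tag{7}$$

They are bounded, $p(D)>0$, and $\Theta_1=H$. Write $A_B$ and $G_B$ for the functions associated with the term $1[f\in B]$. Also write

$$\Lambda_L(\xi)=\log\int_{|f|\le L}e^{\xi\cdot f}dp,$$

so that $A_2(\lambda)=\Lambda_L(\lambda+\theta)$. By diffuseness the domain of $G_B$ has an interior point. Fix one and call it $y_0$.

**Lemma 3.** *Fix $B$ and $L$. Suppose that along a sequence $m\to\infty$ the terms (7) have fixed points whose means $\mu_m$ converge to $\mu\in M$. Then $\mu\in B$, and $G_1(\mu_m)\to G_B(\mu)$ along a subsequence.*

*Proof.* Constants in this proof do not depend on $m$. Both terms are bounded above, so $G_i\ge-A_i(0)\ge-\text{const}$. Both dominate a positive multiple of $1[f\in B]$, so $G_i\le\text{const}$ on a closed ball of some radius $\delta$ about $y_0$. The subgradient inequality for $G_i$ at $\mu_m$, evaluated over this ball, gives

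$$\delta|\lambda_i|\le\lambda_i\cdot(\mu_m-y_0)+\text{const}.$$

Add the two inequalities. The sum $\lambda_1+\lambda_2=\nabla A^*(\mu_m)$ converges, so both $\lambda_i$ are bounded.

Pass to a subsequence with $\lambda_1\to\lambda\in H$. By (6), $A_1(\lambda_1)\to A_B(\lambda)$ and $\mu=\nabla A_B(\lambda)\in B$. Hence $G_1(\mu_m)=\lambda_1\cdot\mu_m-A_1(\lambda_1)\to G_B(\mu)$. ∎

### 4.2 AN ENERGY GAP

The next theorem completes the proof of (a)⇒(c).

**Theorem 3.** *Suppose the family is diffuse but not entire. For every $\Delta>0$, there are two bounded terms with $p(D)>0$ for which every fixed point has energy at least $\inf\mathcal E+\Delta$.*

*Proof.* Fix $B$ and put $c_0=-A_B(\theta)-1$.

We first make the infimum small. Let $y_s=y_0+su\in M$, with $s\ge0$. Since $A_1\ge A_B$ and $\Theta_1=H$,

$$G_1(y_s)\le G_B(y_0)+sK\qquad\text{for every }m.$$

Also $G_2(y_s)=\Lambda_L^*(y_s)-\theta\cdot y_s$. As $L\to\infty$, the functions $\Lambda_L^*$ decrease to a convex function whose conjugate is $\sup_L\Lambda_L=A$. The closure of that limit is $A^*$, so the limit equals $A^*$ on $M$ (Rockafellar, 1970, Theorem 7.4 and Corollary 7.4.1). Thus, for large $L$ and all $m$,

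$$F(y_s)\le G_B(y_0)-\theta\cdot y_0-s+1 .$$

Choose $s$, and then $L$, so that $F(y_s)\le c_0-\Delta$ for all $m$.

We claim that for large $m$ every fixed point has $F(\mu)>c_0$. If not, there are fixed points with $F(\mu_m)\le c_0$ along a sequence $m\to\infty$. Inequality (5) with $r_1=r_2=\infty$ bounds $A^*(\mu_m)$. By Lemma 2, a subsequence of the $\mu_m$ converges to some $\mu\in M$.

Since $t_2\le e^{\theta\cdot f}$, we have $G_2(\mu_m)-A^*(\mu_m)\ge-\theta\cdot\mu_m$. Along the subsequence of Lemma 3,

$$\liminf F(\mu_m)\ge G_B(\mu)-\theta\cdot\mu\ge-A_B(\theta)=c_0+1 .$$

This contradiction proves the claim. Lemma 1 converts both bounds on $F$ into bounds on $\mathcal E$. ∎

### 4.3 NO FIXED POINT AT ANY ENERGY

**Theorem 4.** *Suppose the family is diffuse but not entire, and the support contains a rayless point. Then there are two bounded terms with $p(D)>0$ and no fixed point.*

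The points that are not rayless form a closed set, because a limit of half-lines in $\partial C$ lies in $\partial C$. So we can center $B$ at a rayless support point and choose a strictly larger concentric closed ball $B'$ such that every point of $B'\cap C$ is rayless.

The main step is to show that the cutoff in $t_2$ has little effect on the natural parameter. This must hold uniformly over means in $B'$, including those arbitrarily close to $\partial C$.

**Lemma 4.** *For all large $L$, if $\nabla A(\nu)=\nabla\Lambda_L(\xi)\in B'$, then $|\nu-\xi|<1$.*

*Proof.* Suppose the claim fails along a sequence $L\to\infty$. We suppress the index of the sequence. Let $\mu=\nabla A(\nu)$ and $v=(\xi-\nu)/|\xi-\nu|$, and define

$$V(\zeta)=v^T\nabla^2\Lambda_L(\zeta)\,v,\qquad T=E_{q_\nu}\big[(1+|f|)\,1[\,|f|>L\,]\big].$$

The vector $\nabla\Lambda_L(\nu)$ is the mean of $f$ under $q_\nu$ conditioned on $|f|\le L$. Since $|\xi-\nu|\ge1$ and $\mu$ is bounded, whenever $T\le1/2$ we have

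$$\int_0^1V(\nu+sv)\,ds\ \le\ v\cdot\big(\mu-\nabla\Lambda_L(\nu)\big)=\frac{E_{q_\nu}\big[v\cdot(f-\mu)\,1[\,|f|>L\,]\big]}{q_\nu(|f|\le L)}\ \le\ \text{const}\cdot T. \tag{8}$$

For any fixed $L_0$ with $p(|f|\le L_0)>0$, diffuseness makes the covariance of $f$ on that event positive definite. Since $V(\zeta)$ is a variance, there is a $c_1>0$, depending only on $L_0$, such that for $L\ge L_0$,

$$V(\zeta)\ge c_1\exp\big(-L_0|\zeta|-\Lambda_L(\zeta)\big). \tag{9}$$

Suppose first that $\nu$ has a convergent subsequence. Its limit is in $\Theta$, because $A(\nu)\le\nu\cdot\mu$ is bounded above and $A$ is lower semicontinuous. So $A$ is bounded near the limit, which gives uniform exponential moments and hence $T\to0$. Since $\Lambda_L\le A$, inequality (9) keeps $V(\nu+sv)$ bounded away from zero for $s$ in a fixed small interval. This contradicts (8).

Otherwise, pass to a subsequence with $\rho=|\nu|\to\infty$, $\nu/\rho\to e$ and $\mu\to\mu_\infty\in B'\cap C$. For $y\in M$,

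$$\nu\cdot(\mu-y)\ge A^*(\mu)-A^*(y)\ge-A^*(y).$$

Dividing by $\rho$ shows that $e\cdot z\le e\cdot\mu_\infty$ throughout $C$. It follows that there are $c\in(0,1]$ and $L_0$ such that

$$e\cdot z\le-2c|z|\qquad\text{for all }z\in C\text{ with }|z|>L_0 .$$

Indeed, otherwise $C$ would have a recession direction orthogonal to $e$. The half-line from $\mu_\infty$ in that direction would lie in a supporting hyperplane, hence in $\partial C$, although $\mu_\infty$ is rayless.

Enlarge $L_0$ so that $p(|f|\le L_0)>0$. Eventually every $\zeta=\nu+sv$ with $0\le s\le1$ satisfies $|\zeta-\rho e|\le c\rho$. Then $|\zeta\cdot f|\le2\rho L_0$ where $|f|\le L_0$, and $\zeta\cdot f\le-c\rho|f|$ almost surely elsewhere. Therefore

$$\Lambda_L(\zeta)\le2\rho L_0,\qquad A(\nu)\ge-2\rho L_0-\text{const}.$$

Using (9) and $E_p|f|<\infty$, we obtain

$$V(\zeta)\ge c_1e^{-4\rho L_0},\qquad T\le\text{const}\cdot e^{2\rho L_0-c\rho L}.$$

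As $L$ and $\rho$ tend to infinity, these bounds contradict (8). ∎

*Proof of Theorem 4.* Fix $L$ as in Lemma 4. Suppose that the terms (7) have a fixed point for infinitely many $m$. The means satisfy $|\mu_m|\le L$, because they are means of $\hat p_2$.

Split $\hat p_1$ according to the summands of $t_1$. Let $\pi_B$ and $\pi_k$, $k\ge m$, be the mixing weights, and put $s_m=\sum_{k\ge m}\pi_kR_k$. This is finite because $\hat p_1$ has a finite mean. Since $d_k=o(R_k)$,

$$\mu_m=\pi_B\,\bar z_m+s_m\big(u+o(1)\big),\qquad \bar z_m\in B\cap C .$$

So $s_m$ is bounded, and $1-\pi_B\le s_m/m^2\to0$. Along a subsequence, $\mu_m\to\bar z+su$ with $\bar z\in B\cap C$ and $s\ge0$.

If $s=0$, the limit is in $B$. If $s>0$, the limit is in $M$: a hyperplane supporting $C$ at $\bar z+su$ would contain the whole half-line from $\bar z$ in direction $u$, and $\bar z$ is rayless. Lemma 3 then places the limit in $B$ as well.

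In either case $\mu_m\in B'$ for some $m$. Apply Lemma 4 with $\xi=\lambda_2+\theta$. Since $\nu-\xi=\lambda_1-\theta$, it gives $|\lambda_1-\theta|<1$, and so $\lambda_1\cdot u>K$. This contradicts $\lambda_1\in\Theta_1=H$. ∎

When $J=1$, every point of $C$ is rayless. When $J=2$, the half-lines in $\partial C$ lie on at most two lines, and these have probability zero in a diffuse family. So Theorem 4 applies whenever $J\le2$, and the proof of Theorem 1 is complete.

### 4.4 STANDARD FAMILIES

Take the prior to be a member of the family. Each family in the table is regular and diffuse, is not entire, and has a strictly convex $C$. By Theorem 4, each admits two bounded terms with no fixed point.

| Family | Statistics | $C$ |
| --- | --- | --- |
| Spherical Gaussian | $(x,\ x^Tx)$ | $\{(a,b): b\ge a^Ta\}$ |
| Gamma | $(x,\ \log x)$ | $\{(a,b): a>0,\ b\le\log a\}$ |
| Beta, Dirichlet | $(\log x_j)_j$ | $\{z:\sum_je^{z_j}\le1\}$ |
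| Wishart | $(X,\ \log\det X)$ | $\{(S,b): S\succ0,\ b\le\log\det S\}$ |

Multivariate Gaussians with full or diagonal covariance have no rayless support point, but the conclusion holds for them too. Standardize the prior and apply the terms of section 2.1 to $x_1$. With diagonal covariance, the equations (1) separate by coordinate.

With full covariance, under each $\hat p_i$ the other coordinates given $x_1$ are Gaussian, with affine mean and constant covariance. This conditional law is determined by the first two moments, so it agrees with that of $q_\nu$. Hence $\nu-\lambda_i$ involves only the statistics $x_1$ and $x_1^2$, and so does $\nu=\sum_i(\nu-\lambda_i)$. A fixed point would therefore give one for the example of section 2.1.

## 5 HYBRID NETWORKS

This section extends Theorem 2 to the disconnected approximations used in loopy belief propagation. Discrete nodes are not diffuse, but they cause no difficulty when the terms are positive. The network structure also allows a weaker condition than (2).

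Let the nodes $x_1,\dots,x_N$ be independent under $p$, with $f=(f_1(x_1),\dots,f_N(x_N))$. Each node is one of two kinds.

- A *continuous* node has a regular, diffuse family.
- A *discrete* node has finitely many states, all with positive prior probability. Its statistics are the indicators of all states but one.

The term $t_i$ depends only on the nodes in a set $S_i$.

**Theorem 5.** *Suppose $p(D)>0$ and $t_i\in L^{r_i}(p)$ with $1<r_i\le\infty$, where*

$$\sum_{i:\,k\in S_i}1/r_i\le1\qquad\text{for every continuous node }k. \tag{10}$$

*If there is a discrete node, suppose also that all terms are strictly positive. Then all the conclusions of Theorem 2 hold.*

Condition (10) is the exponent condition in Finner's (1992) generalization of Hölder's inequality. For example, if each continuous node enters at most $r\ge2$ terms, then $L^r$ terms suffice regardless of the size of the network.

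*Proof.* Let $A_{(k)}$, $g_{(k)}$ and $M_k$ denote the quantities belonging to node $k$. Let $\bar M$ be the product of the open sets $M_k$ for continuous nodes and the closed simplices for discrete nodes. The function $A^*=\sum_kA_{(k)}^*$ is continuous on $\bar M$, and its discrete summands are bounded. So $F$ is defined and lower semicontinuous on $\bar M$.

If there are no discrete nodes, the joint family is diffuse by Fubini's theorem, and the domains of the $G_i$ are as in the proof of Theorem 2. Otherwise each $G_i$ is finite on all of $\bar M$. To see this, restrict the integral defining $A_i$ to one configuration of the discrete nodes. Because $t_i>0$, the restricted measure has the same support as the prior in the continuous statistics. This makes $G_i$ finite when the discrete marginals are point masses, and convexity covers the remaining cases. In either situation Lemma 1 applies.

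In the supremum defining $G_i$, choose the blocks of $\lambda$ as follows: $\alpha_i\nu_k$ for continuous $k\in S_i$, $\nu_k$ for continuous $k\notin S_i$, and zero for discrete $k$. Summing over $i$ gives

$$F(\mu)\ge\sum_{k\text{ continuous}}\Big(1-\sum_{i:\,k\in S_i}\frac1{r_i}\Big)A_{(k)}^*(\mu_k)-\sum_i\log b_i-\text{const},$$

$$b_i=\int t_i\prod_{k\in S_i\text{ continuous}}g_{(k)}^{\alpha_i}\,dp\ \le\ \|t_i\|_{r_i}.$$

Take a sequence with no limit point in $\bar M$. Along a subsequence, each continuous block either converges in $M_k$ or behaves as in Lemma 2, and at least one block $k$ does the latter. If its coefficient above is positive, then $F\to\infty$. Otherwise some term with $k\in S_i$ has $r_i<\infty$. The product density in $b_i$ then tends to zero almost surely, so $b_i\to0$ by the truncation argument of section 3.1. Again $F\to\infty$. Hence $F$ has a minimizer $\mu\in\bar M$.

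It remains to show that $\mu\in M$. We use the infinite slope of entropy at zero, as Yedidia et al. (2005) do for purely discrete networks. Suppose $\mu$ gives probability zero to state $v$ of a discrete node $k$. Let $\mu'$ be obtained by moving all of that node's mass to $v$, and put $\mu_\epsilon=(1-\epsilon)\mu+\epsilon\mu'$.

For $\lambda\in\Theta_i$, write $e^{A_i(\lambda)}=Z+Z'$, where $Z'$ is the integral over $x_k=v$. The indicator of $x_k=v$ is an affine function of $f$. Subtracting an increasing multiple of it, or of its complement, from the exponent $\lambda\cdot f$ shows that

$$G_i(\mu)\ge\lambda\cdot\mu-\log Z,\qquad G_i(\mu')\ge\lambda\cdot\mu'-\log Z'.$$

Let $h$ denote binary entropy. Concavity of the logarithm gives $\log(Z+Z')\ge(1-\epsilon)\log Z+\epsilon\log Z'+h(\epsilon)$. Taking the supremum over $\lambda$, we find

$$G_i(\mu_\epsilon)\le(1-\epsilon)G_i(\mu)+\epsilon G_i(\mu')-h(\epsilon).$$

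For $A^*$ the same relation holds with equality, because only node $k$ changes and its two marginals have disjoint supports. Therefore

$$F(\mu_\epsilon)\le F(\mu)+\epsilon\big(F(\mu')-F(\mu)\big)-h(\epsilon).$$

The right side is smaller than $F(\mu)$ for small $\epsilon$, a contradiction.

So $\mu\in M$, and $\mu$ is interior to the domain of every $G_i$. The proof of Theorem 2 now applies without change from the equation $\nabla F(\mu)=0$ onward. ∎

## 6 SUMMARY

This paper characterized the regular exponential families in which bounded terms always give EP an energy-minimizing fixed point: they are the families that are diffuse and entire. In these families the guarantee extends to unbounded terms, up to a sharp Hölder condition. In other diffuse families, and in hybrid networks with positive terms, it survives whenever the tilted families have open parameter domains.

If $J\le2$ or the support contains a rayless point, the same characterization decides whether any fixed point is guaranteed to exist. One case remains open: diffuse, non-entire families in which every support point lies on a half-line in $\partial C$. There we have shown that all fixed points can be pushed arbitrarily far above the minimum energy, but we have excluded them altogether only for Gaussians. None of these results asserts that the usual EP iteration converges.
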